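\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\done}{\hfill$\square$}

\title{\textbf{Identifiability of degradation mechanisms from one load-driven run: exact residual ambiguity under unknown analytic rate laws and sensors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Concurrent degradation mechanisms often act on the same sensors, while a repair decision concerns only one of them. In a static linear sensor model, the resulting ambiguity disappears only when seeded fault tests label every mechanism. This paper shows that, once the record is read in time order, the ambiguity is governed by the rate laws. The mechanisms start healthy and evolve deterministically, without acting on each other, under one measured load that is continuous and nowhere analytic. The rate laws and the sensor map are analytic and otherwise unknown. The passive record is one densely sampled run, possibly from a single sensor.

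Theorem 1 concerns an irreducible mechanism, such as one with a scalar severity, that affects the signal and is not duplicated. Every explanation of the record contains it within a single mechanism if and only if its rate law generates an infinite-dimensional Lie algebra. No label, rank condition or bound on the number of mechanisms is needed. Under a rank condition, Theorem 2 proves that an explanation of least state dimension splits uniquely into indecomposable mechanisms, provided that no factor of a mechanism has a finite-dimensional Lie algebra. Under the same rank condition, Theorem 3 treats $K$ irreversible scalar severities with partial labels and lists all explanations with at most $K$ such severities. Only cumulative damage, affine kinetics and Riccati kinetics create ambiguity. When the rates are positive, all $K$ severities are recoverable up to order and monotone rescaling exactly when each of an explicit list of pairs and triples contains two labelled mechanisms. All results are at the population level.
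\end{abstract}

\section*{Nomenclature}

{\footnotesize
\renewcommand{\arraystretch}{1.25}
\noindent\begin{tabularx}{\textwidth}{@{}p{0.22\textwidth}X@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
H0, H1, H2 & Hypotheses on the load, on rank, and on irreversibility and labels\\
$x,p,w,W$ & Sensor vector, number of sensors, load and its range\\
$K,L$ & Number of mechanisms and set of labelled mechanisms\\
$z_k,n_k,n$ & State of mechanism $k$, its dimension and the total dimension\\
$r_k,F$ & Rate law and sensor map\\
$\Lie,\rho_k$ & Free Lie algebra on the load values and its action on mechanism $k$\\
$\h_k,\h_x$ & Isotropy algebras of a mechanism and of the record\\
$E_k,E_x,M_k$ & Annihilators of $\h_k$ and $\h_x$ in $\Lie^*$, and the module generated by $E_k$\\
$\theta_k,b_k,a_k$ & Rate covector, healthy rate and affine slope of a scalar mechanism\\
$\Sigma,\Sigma^+,y_v$ & Possible rows, irreversible rows and the severity attached to a row $v$\\
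$\mathcal{T}_L,R_L$ & Matrices preserving the labelled directions, and the ambiguity set\\
\bottomrule
\end{tabularx}}

\section{Introduction}

A monitored machine usually degrades in several ways at once. A fouled cooler and a clogged filter, for instance, can move the same temperature reading but call for different repairs. BahooToroody and Abaei \cite{source} asked which conclusions about an individual mechanism such a record can justify. For a linear sensor model with constant signatures and at least as many sensors as mechanisms, they found all indistinguishable explanations. With $K$ mechanisms and a labelled set $L$, these form a set $R_L^S$ of dimension $K^2-|L|(K-1)$. For $K\geq2$, full recovery therefore needs a seeded fault test for every mechanism. Such tests are costly, and real sensor responses are often nonlinear and dependent on load.

That analysis treats the observed states as an unordered set. Degradation, however, accumulates in time at a rate set by the load. This is the content of Miner's rule \cite{miner}, the Paris law \cite{paris}, the cumulative exposure model \cite{nelson} and the Kern--Seaton fouling law \cite{kern}. The present paper keeps the feature these models share, namely that each mechanism has a rate law of its own. It assumes no parametric form for the laws or the sensors, and asks whether this feature separates the mechanisms.

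Three lines of earlier work bear on the question. The first restricts a static sensor map. Additive and related decoders are identifiable under conditions on their derivatives \cite{lachapelle,matthes}; the condition in \cite{lachapelle} requires at least $2K$ outputs for $K$ scalar factors. The second is nonlinear realization theory. Sussmann \cite{sussmann77} and Fliess \cite{fliess} showed that input--output behaviour fixes a minimal analytic model up to a change of state coordinates, and one suitable input can reveal that behaviour \cite{sussmann79,sontag}. The coordinate change is arbitrary and can mix all the mechanisms. Krener \cite{krener} and Respondek \cite{respondek} studied when a system can be decomposed. Identifiability of the parts has been examined within prescribed model forms \cite{vajda,schoukens}, recently also with unknown observation maps \cite{loman}. The third line concerns relations among systems driven by a common input. Lie and Scheffers \cite{lie} linked superposition rules to finite-dimensional Lie algebras. Agrachev et al.~\cite{agrachev} proved joint controllability for generic finite ensembles. Freitag et al.~\cite{freitag} bounded the number of solutions of one algebraic differential equation needed to witness an algebraic relation.

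This paper determines when the decomposition is unique and, for scalar severities, exactly how uniqueness fails. The setting is deterministic and analytic, with the load hypothesis H0 of Section 2. Theorem 1 gives a necessary and sufficient condition for a visible, unduplicated, irreducible mechanism to appear in every explanation. Under the rank hypothesis H1, Theorem 2 gives unique decomposition for mechanisms with several internal variables and no factor of finite type. Under H1 and the irreversibility and label hypothesis H2, Theorem 3 gives the exact ambiguity set for scalar severities. A set of the form $R_L^S$ reappears when every mechanism obeys cumulative damage (Corollary 3).

Several tools are borrowed. The isotropy algebra of the record is due to Fliess \cite{fliess}. The filtration argument in Lemma 1 follows ideas of Guillemin \cite{guillemin} and Fernando \cite{fernando}. The negative half of Theorem 1 is the Lie--Scheffers construction. The finite-dimensional algebra in Theorem 3 is an instance of the classification of hyperplane subalgebras by Hofmann \cite{hofmann}, and is derived directly here. Table~\ref{tab:prior} separates the new statements from their closest predecessors.

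\begin{table}[!htbp]
\caption{The present results and their closest predecessors.}
\label{tab:prior}
{\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}p{0.16\textwidth}p{0.33\textwidth}X@{}}
\toprule
\textbf{Result} & \textbf{Closest earlier work} & \textbf{What is added}\\
\midrule
Theorem 1 & Minimal realizations \cite{sussmann77,fliess}; generic ensembles \cite{agrachev} & An exact criterion for recovering one mechanism, with no rank condition and no limit on competing explanations\\
Theorem 2 & Existence of decompositions \cite{krener,respondek} & Uniqueness of the indecomposable parts when factors of finite type are absent\\
Theorem 3 and Corollary 2 & Linear ambiguity set \cite{source}; hyperplane subalgebras \cite{hofmann} & The exact ambiguity set and the exact label requirement for unknown analytic laws and sensors\\
Lemma A.1 & Universal inputs \cite{sussmann79,sontag} & A short proof that every continuous, nowhere analytic scalar load suffices\\
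\bottomrule
\end{tabularx}}
\end{table}

\section{Load-driven monitoring record and hypotheses}

One machine is observed during a passive run $0\leq t\leq t_*$. Its load $w(t)$ is measured and lies in an open interval $W$. The model is
\begin{equation}
\dot z_k=r_k\big(z_k,w(t)\big),\quad z_k(0)=0,\quad k=1,\ldots,K,
\qquad
x(t)=F\big(z(t),w(t)\big)+\varepsilon(t).
\label{eq:model}
\end{equation}

A \emph{mechanism} is a real analytic rate law $r_k:\Omega_k\times W\to\R^{n_k}$, where $n_k\geq1$ and $\Omega_k\subseteq\R^{n_k}$ is a connected open set containing the healthy state $0$. By convention it has no idle variables: the vector fields $r_k(\cdot,w)$ and their iterated Lie brackets span $\R^{n_k}$ at $0$. For a \emph{scalar} mechanism, $n_k=1$, this says only that the healthy rate $b_k(w)=r_k(0,w)$ is not identically zero.

An \emph{explanation} consists of finitely many mechanisms whose solutions exist throughout the run, and an analytic sensor map $F:\Omega\times W\to\R^p$ on a neighbourhood $\Omega$ of their trajectory. Any $p\geq1$ is allowed. The map $F$ includes offsets, load effects and arbitrary interactions among the mechanisms. Two explanations are \emph{equivalent} if they give the same signal $F(z(t),w(t))$ on the run. One explanation is fixed as the reference, with $n=\sum_kn_k$. Primes mark the others.

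\paragraph{H0 (fluctuating load).}
The load is continuous and is analytic on no subinterval of the run. The sensors are read at a dense sequence of times, with independent, identically distributed, integrable errors of mean zero.

\medskip
A Brownian path kept inside $W$ satisfies the load condition. Averaging readings taken at times that converge to a given time recovers the signal there almost surely. By continuity, one run determines the whole signal. Some irregularity of the load is needed, because an analytic load produces an analytic signal, which the single mechanism $\dot z=1$ explains.

\paragraph{Comparison of mechanisms.}
A mechanism or group of mechanisms $z'$ \emph{determines} $z$ if $z(t)=\Psi(z'(t))$ on an initial part of the run, with $\Psi$ analytic near $0$. They are \emph{the same} if each determines the other. By Lemma A.2, this is a property of the laws and does not depend on the recorded load. In particular, two scalar mechanisms that are the same differ by one fixed monotone change of scale under \emph{every} continuous load history.

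A \emph{factor} of a mechanism is a mechanism that it determines. A mechanism is \emph{irreducible} if all its factors are the same as itself. It is \emph{indecomposable} if it is not the same as a group of two or more mechanisms whose dimensions add up to its own. It has \emph{finite type} if the fields $r_k(\cdot,w)$ generate a finite-dimensional Lie algebra, and \emph{infinite type} otherwise. It is \emph{purely infinite} if none of its factors has finite type. Finally, mechanism $k$ is \emph{visible} if $D_{z_k}F(z(t),w(t))\neq0$ at some time of the run.

\paragraph{Isotropy algebras.}
Let $\Lie$ be the free real Lie algebra with one generator $X_w$ for each $w\in W$. Let $\rho_k$ be the homomorphism sending $X_w$ to $r_k(\cdot,w)$, and let $\rho=(\rho_1,\ldots,\rho_K)$. Put
\begin{equation}
\h_k=\{X\in\Lie:\rho_k(X)(0)=0\},\qquad E_k=\h_k^{\perp}\subset\Lie^*.
\label{eq:isotropy}
\end{equation}
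The isotropy algebra $\h_k$ is a subalgebra of codimension $n_k$. The isotropy algebra of a group is the intersection over its members. Lemma A.2 shows that $z'$ determines $z$ exactly when $\h'\subseteq\h$, and that the factors of mechanism $k$ correspond to the proper subalgebras containing $\h_k$. Irreducibility therefore means that $\h_k$ is maximal. Every scalar mechanism is irreducible, and every irreducible mechanism of infinite type is purely infinite.

For a scalar mechanism, $E_k$ is spanned by the \emph{rate covector} $\theta_k(X)=\rho_k(X)(0)$. A covector that vanishes on all brackets is a \emph{character}. Characters are identified with functions on $W$ through their values on the generators. The rate covector of the \emph{clock} $\dot y=b(w)$ is the character $b$.

\paragraph{Identification under H0.}
The \emph{response functions} are the linear combinations of the functions $\rho(X_{w_1})\cdots\rho(X_{w_m})F_\mu(\cdot,w_0)$, where $m\geq0$, $w_i\in W$ and $\mu\leq p$. Define
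\[
\h_x=\{X\in\Lie:(\rho(X)O)(0)=0\ \text{for every response function }O\},\qquad E_x=\h_x^{\perp}.
\]
Each $\rho(X)$ maps response functions to response functions, so $\h_x$ is a subalgebra. It contains $\bigcap_k\h_k$. Lemma A.1, applied to $F-F'$ on the joint state $(z,z')$, shows that corresponding response functions of equivalent explanations agree at the healthy state. Hence $\h_x$ depends only on the record, and every equivalent explanation satisfies
\begin{equation}
\bigcap_j\h'_j\subseteq\h_x,\qquad\text{equivalently}\qquad E_x\subseteq\sum_jE'_j.
\label{eq:record}
\end{equation}

Theorems 2 and 3 also use the nonlinear counterpart of the spanning and rank conditions of \cite{source}.

\paragraph{H1 (rank).}
The vectors $\rho(X)(0)$, $X\in\Lie$, span $\R^n$. The gradients at $0$ of the response functions also span $\R^n$.

\medskip
H1 can hold with one sensor. It has two consequences. First, $\dim E_x=n$. By Eq.~\eqref{eq:record}, an equivalent explanation of total dimension at most $n$ then has dimension exactly $n$, and
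\begin{equation}
E_x=\bigoplus_kE_k=\bigoplus_jE'_j.
\label{eq:sums}
\end{equation}
Second, an analytic function of $(z,w)$ that vanishes along an initial part of the run vanishes for all $z$ near $0$ and all $w$. Indeed, by Lemma A.1 all its iterated derivatives along a spanning family of fields vanish at $z=0$. This is called the \emph{identity principle} below.

The last hypothesis concerns scalar mechanisms and is used only from Section 4 onwards. It is imposed on every explanation considered there.

\paragraph{H2 (irreversibility and labels).}
(a) Every severity is nondecreasing during the passive run. (b) For each $k\in L$ and every sufficiently small measured level $l>0$, a seeded run satisfying H0 starts from the state $h_k(l)e_k$ and uses the same laws and sensor map. The unknown function $h_k$ is continuous and strictly increasing, with $h_k(0)=0$. An equivalent explanation must reproduce an initial part of these runs for all sufficiently small $l$, using its own functions $h'_k$. The set $L$ may be empty.

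\section{Mechanisms common to all explanations of the record}

The first result needs no labels, no rank condition and no knowledge of the number of mechanisms.

\paragraph{Theorem 1 (recovery without labels).}
Assume H0. Let mechanism $k$ of the reference be irreducible and visible, and suppose that no other single reference mechanism determines it. Then the following are equivalent.
\begin{itemize}
\item[(i)] Mechanism $k$ has infinite type.
\item[(ii)] Every equivalent explanation contains a single mechanism that determines mechanism $k$.
\end{itemize}
When they hold, every equivalent explanation made of irreducible mechanisms contains one that is the same as mechanism $k$.

\medskip
The proof rests on two algebraic lemmas. The dual $\Lie^*$ is an $\Lie$-module under $(X\xi)(Y)=-\xi([X,Y])$. Write $\langle\xi\rangle$ for the submodule generated by $\xi$. For a subalgebra $\mathfrak a$ of finite codimension, write $M(\mathfrak a)$ for the submodule generated by $\mathfrak a^\perp$, and put $M_k=M(\h_k)$. Call a module \emph{$\mathfrak a$-finite} if each of its vectors lies in a finite-dimensional $\mathfrak a$-invariant subspace. This property passes to submodules and quotients.

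Let $N_0$ be a finite-dimensional $\mathfrak a$-invariant subspace of a module, and put
\begin{equation}
N_{j+1}=N_j+\Lie N_j.
\label{eq:filtration}
\end{equation}
The identity $HXv=XHv+[H,X]v$ shows by induction that each $N_j$ is $\mathfrak a$-invariant. Each $N_j$ is then finite-dimensional, because $\mathfrak a$ has finite codimension. Taking $N_0=\mathfrak a^\perp$ shows that $M(\mathfrak a)$ is finitely generated and $\mathfrak a$-finite.

\paragraph{Lemma 1 (two finiteness conditions).}
Let $\mathfrak a$ and $\mathfrak b$ be subalgebras of finite codimension, and let $N$ be a finitely generated $\mathfrak a$-finite module. Then every submodule of $N$ is finitely generated. If $N$ is also $\mathfrak b$-finite and $\mathfrak a\cup\mathfrak b$ generates $\Lie$, then $N$ is finite-dimensional.

\paragraph{Proof.}
Choose a finite-dimensional $\mathfrak a$-invariant generating subspace $N_0$, filter $N$ by Eq.~\eqref{eq:filtration}, and put $\mathrm{gr}\,N=\bigoplus_jN_j/N_{j-1}$ with $N_{-1}=0$. The elements of $\Lie$ induce commuting operators of degree one on $\mathrm{gr}\,N$, and those of $\mathfrak a$ induce zero. Thus $\mathrm{gr}\,N$ is a finitely generated module over $\mathcal P=\mathrm{Sym}(\Lie/\mathfrak a)$, a polynomial ring in finitely many variables. By Hilbert's basis theorem, the graded module of any submodule of $N$ is finitely generated. Lifting its generators proves the first claim.

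Let $I\subseteq\mathcal P$ be the annihilator of $\mathrm{gr}\,N$. Let $\mathfrak n$ be the linear space of all $X\in\Lie$ whose class lies in $\sqrt I$. Then $\mathfrak a\subseteq\mathfrak n$. Each $H\in\mathfrak a$ preserves every $N_j$ and so also induces an operator $\widetilde H$ of degree zero. It satisfies $\widetilde H(fv)=(\mathrm{ad}_Hf)v+f\widetilde Hv$ for $f\in\mathcal P$, where $\mathrm{ad}_H$ acts on $\mathcal P$ as a derivation. Hence $\mathrm{ad}_H$ preserves $I$. In characteristic zero, a derivation that preserves an ideal preserves its radical. Therefore $[\mathfrak a,\mathfrak n]\subseteq\mathfrak n$.

The space $\mathfrak n$ does not depend on the generating subspace. Indeed, $X\in\mathfrak n$ means that, for some $m\geq1$, $X^mN_j\subseteq N_{j+m-1}$ for all $j$. A filtration $N'_j$ built from another finite-dimensional generating subspace satisfies $N'_j\subseteq N_{j+d}$ and $N_j\subseteq N'_{j+d}$ for some fixed $d$. With $l=2d+1$,
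\[
X^{ml}N'_j\subseteq N_{j+d+ml-l}\subseteq N'_{j+ml-1}.
\]
The roles of the two filtrations can be exchanged.

Now choose a $\mathfrak b$-invariant generating subspace. The same argument gives $\mathfrak b\subseteq\mathfrak n$ and $[\mathfrak b,\mathfrak n]\subseteq\mathfrak n$. So $\mathfrak n$ contains every iterated bracket of elements of $\mathfrak a\cup\mathfrak b$, and $\mathfrak n=\Lie$. All variables of $\mathcal P$ then act nilpotently on $\mathrm{gr}\,N$, which is therefore finite-dimensional. \done

\paragraph{Lemma 2 (pairwise separation gives joint independence).}
Let mechanism $k$ be purely infinite.
\begin{itemize}
\item[(a)] If $\xi\in E_k$ and $\langle\xi\rangle$ is finite-dimensional, then $\xi=0$.
\item[(b)] Let $\mathfrak a_1,\ldots,\mathfrak a_m$ be subalgebras of finite codimension, each of which generates $\Lie$ together with $\h_k$. Then $E_k\cap\sum_i\mathfrak a_i^\perp=0$. Equivalently, $\h_k+\bigcap_i\mathfrak a_i=\Lie$.
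\end{itemize}

\paragraph{Proof.}
(a) The annihilator $\mathfrak i\subseteq\Lie$ of the subspace $\langle\xi\rangle$ is an ideal of finite codimension. If $\xi\neq0$, then $\h_k+\mathfrak i\subseteq\ker\xi$ is a proper subalgebra. By Lemma A.2(d) and (e), it is the isotropy algebra of a factor of finite type, which is excluded.

(b) Let $\xi$ lie in the intersection. Put $N^i=\langle\xi\rangle\cap\big(M(\mathfrak a_1)+\cdots+M(\mathfrak a_i)\big)$, so that $N^0=0$ and $N^m=\langle\xi\rangle$. Each $N^i$ is a submodule of $M_k$, hence finitely generated and $\h_k$-finite. The quotient $N^i/N^{i-1}$ embeds in a quotient of $M(\mathfrak a_i)$, so it is also $\mathfrak a_i$-finite. By Lemma 1 it is finite-dimensional. Thus $\langle\xi\rangle$ is finite-dimensional, and (a) gives $\xi=0$. \done

\paragraph{Proof of Theorem 1.}
First, assume (i). The initial step is to show that $\h_x\subseteq\h_k$. Being maximal, $\h_k$ generates $\Lie$ together with any subalgebra that it does not contain. By assumption this applies to every $\h_j$ with $j\neq k$. If it also applied to $\h_x$, Lemma 2 would give
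\[
\h_k+\Big(\h_x\cap\bigcap_{j\neq k}\h_j\Big)=\Lie.
\]
Every vector at $0$ that moves only $z_k$ would then equal $\rho(X)(0)$ for some $X\in\h_x$. So $D_{z_k}O(0)=0$ for every response function $O$.

Adjoin the variational equation $\dot\delta=D_{z_k}r_k(z_k,w)\,\delta$, with any initial value. The derivative of the function $D_{z_k}O(z)\,\delta$ along the extended field for load $w$ is $D_{z_k}(\rho(X_w)O)(z)\,\delta$. Hence $D_{z_k}F(z,w_0)\,\delta$ and all its iterated derivatives along the extended fields vanish at the initial point, for every $w_0$. By analyticity, this function vanishes on the leaf of the extended system through that point (Appendix A), and therefore along the run. Since $\delta(0)\mapsto\delta(t)$ is invertible, this contradicts visibility. Thus $\h_x\subseteq\h_k$.

Second, take any equivalent explanation. Equation~\eqref{eq:record} gives $\bigcap_j\h'_j\subseteq\h_k$. If no $\h'_j$ were contained in $\h_k$, Lemma 2 would give $\h_k=\Lie$. So $\h'_j\subseteq\h_k$ for some $j$, which is (ii). If that mechanism is irreducible, then $\h'_j=\h_k$.

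Third, suppose that $\g=\rho_k(\Lie)$ is finite-dimensional. Let $\g_s$ be the subalgebra of fields vanishing at $s\in\Omega_k$. In each of two cases there is a group of mechanisms that determines mechanism $k$, although none of its members does.

If $\g_0=0$, maximality of $\h_k$ forces $\dim\g=1$. The mechanism is then scalar, and $\theta_k$ is the character $b_k$. Take the two clocks with rates $(2\pm\sin w)\,b_k(w)$. Their covectors add up to $4\theta_k$, and neither is proportional to $\theta_k$.

If $\g_0\neq0$, its common zero set is nowhere dense. For $s$ near $0$ and outside this set, $\g_s$ has the dimension of $\g_0$ and differs from it, so $\g_s\not\subseteq\g_0$. A nonzero analytic field cannot vanish at all such points. Since $\dim\g<\infty$, finitely many of them satisfy $\bigcap_i\g_{s_i}=0$. They can be chosen so close to $0$ that the solutions starting there exist throughout the run. Take these solutions, with coordinates translated to start at zero.

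In either case add a clock with rate $1$ or $2+\sin w$, choosing one that does not determine mechanism $k$. The trajectory $y(t)$ of the group is now injective, so $z_k=\Psi(y)$ throughout the run by Lemma A.2(b). Replace mechanism $k$ by this group and substitute $\Psi$ into $F$. The result is an equivalent explanation that violates (ii). \done

\paragraph{Corollary 1 (any number of mechanisms from one sensor).}
Assume H0. Let the $K$ reference mechanisms be scalar, visible and of infinite type, with no two the same. Then every equivalent explanation by scalar mechanisms contains all of them, up to monotone changes of scale. In particular, $K$ is the least possible number of scalar mechanisms. Moreover, H1 holds automatically.

\paragraph{Proof.}
The first two statements follow from Theorem 1. Its proof gives $\theta_k\in E_x$ for all $k$, and Lemma 2 shows that these covectors are independent. Hence $\dim E_x=K$, which forces both conditions in H1. \done

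\medskip
A mechanism may have several coupled internal variables, such as a crack length and a plastic zone size. It need not then be irreducible. The next result covers this case.

\paragraph{Theorem 2 (unique decomposition).}
Assume H0 and H1. Let every reference mechanism be indecomposable and purely infinite. For each equivalent explanation of total dimension at most $n$, the reference mechanisms can be partitioned into groups so that its $j$th mechanism is the same as the $j$th group. If its mechanisms are indecomposable, they are the same as the reference mechanisms, up to order.

\paragraph{Proof.}
Use the two splittings in Eq.~\eqref{eq:sums}, with projections $P_k$ and $P'_j$. A bar denotes all the other mechanisms of the same explanation. Thus $\bar E_k=\bigoplus_{i\neq k}E_i$, $\bar\h_k=\bigcap_{i\neq k}\h_i$ and $\bar M_k=M(\bar\h_k)$. The sums are direct, so $\h_k+\bar\h_k=\h'_j+\bar\h'_j=\Lie$. Lemma 1 gives
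\begin{equation}
\dim(M_k\cap\bar M_k)<\infty,\qquad\dim(M'_j\cap\bar M'_j)<\infty.
\label{eq:overlap}
\end{equation}

First, the two splittings have a common refinement. Let $\xi\in\bar E_k$ and put $\eta=P_kP'_j\xi$. Modulo $\bar E_k$, the covector $\eta$ is congruent both to $P'_j\xi\in E'_j$ and to $P'_j\xi-\xi\in\bar E'_j$. The cyclic module $(\langle\eta\rangle+\bar M_k)/\bar M_k$ is therefore both $\h'_j$-finite and $\bar\h'_j$-finite. By Lemma 1 it is finite-dimensional. So is $\langle\eta\rangle\cap\bar M_k$, by Eq.~\eqref{eq:overlap}. Lemma 2(a) now gives $\eta=0$. Hence $P'_j$ preserves every $\bar E_k$, and so it preserves every $E_k=E_x\cap\bigcap_{i\neq k}\bar E_i$. It follows that
\[
E_k=\bigoplus_jE_{kj},\qquad E'_j=\bigoplus_kE_{kj},\qquad\text{where }E_{kj}=E_k\cap E'_j.
\]

Second, each $E_{kj}^\perp$ is a subalgebra. If $\xi\in E_k\cap M'_j$, then $\xi-P'_j\xi$ lies in $E_k\cap M'_j\cap\bar M'_j$. This space is zero by Eq.~\eqref{eq:overlap} and Lemma 2(a). Thus $E_k\cap M'_j=E_{kj}$. The space $G=E'_j+\Lie E'_j\subseteq M'_j$ is finite-dimensional and satisfies $E_k\cap G=E_{kj}$, so $E_{kj}^\perp=\h_k+G^\perp$. Now $[\h_k,\h_k]\subseteq\h_k$ and $[\Lie,G^\perp]\subseteq\h'_j$. Both $\h_k$ and $\h'_j$ lie in $E_{kj}^\perp$, which proves the claim.

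Third, by Lemma A.2(d), each nonzero $E_{kj}$ belongs to a factor of mechanism $k$ of dimension $\dim E_{kj}$. Together these factors are the same as mechanism $k$. Indecomposability leaves exactly one of them. So each $E_k$ lies in a single $E'_j$, and each $E'_j$ is the sum of the $E_k$ that it contains. Lemma A.2(a) gives the first statement, and the second follows at once. \done

\section{Exact ambiguity of scalar severities under partial labels}

By Theorem 1, a mechanism of finite type can be explained away if extra mechanisms are admitted. This section determines what happens when they are not. All mechanisms are now scalar, and H0, H1 and H2 hold.

Lie's classification states that a finite-dimensional Lie algebra of analytic vector fields on the line, not all vanishing at $0$, has dimension $d\leq3$. In a suitable analytic coordinate $u$ near $0$ it is spanned by $\partial_u,\ldots,u^{d-1}\partial_u$ \cite{olver,draisma}. With $u(0)=0$ and $u'(0)=1$, the three cases are
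\begin{equation}
\underbrace{\dot u=b(w)}_{\text{cumulative}},\qquad
\underbrace{\dot u=b(w)+a(w)u}_{\text{affine}},\qquad
\underbrace{\dot u=b(w)+a(w)u+c(w)u^2}_{\text{Riccati}}.
\label{eq:types}
\end{equation}
The names refer to $d=1,2,3$ exactly. For an affine mechanism, the \emph{slope} $a$ and the healthy rate $b$ are therefore linearly independent functions. Let $J_a$ be the set of affine reference mechanisms with slope $a$. Setting $u=\tan\vartheta$ turns the Riccati law into
\begin{equation}
\dot\vartheta=b(w)\cos^2\vartheta+a(w)\sin\vartheta\cos\vartheta+c(w)\sin^2\vartheta,
\label{eq:angle}
\end{equation}
whose solutions exist throughout the run. Three Riccati mechanisms form a \emph{Riccati triple} if they are the same as three solutions of one such equation, say $z_i=\psi_i(\vartheta_i(t))$. For a triple, put $B_i=\psi_i'(\vartheta_i(0))\,\Pi(\vartheta_i(0))$, where $\Pi(\vartheta)=(\cos\vartheta,\sin\vartheta)^\top(\cos\vartheta,\sin\vartheta)$.

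For a row $v\in\R^K$, write $\theta_v=\sum_kv_k\theta_k$ and $b_v=\sum_kv_kb_k$. Table~\ref{tab:rows} defines a set $\Sigma$ of nonzero rows and a severity $y_v$ for each of them. Let $\Sigma^+$ consist of the rows for which $y_v$ is nondecreasing during the run. The proof below shows that, if a row occurs in several lines of the table, its severities differ only by an increasing change of scale.

\begin{table}[!htbp]
\caption{The set $\Sigma$ consists of the nonzero rows listed here. Each $y_v$ starts at zero, and $\R^{J}$ denotes the rows supported on $J$.}
\label{tab:rows}
{\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{@{}p{0.17\textwidth}Xp{0.29\textwidth}@{}}
\toprule
\textbf{Part} & \textbf{Rows $v$} & \textbf{Severity $y_v$}\\
\midrule
Axes & Rows with one nonzero entry $v_k$ & $y_v=v_kz_k$\\
$V_0$ & Rows supported on the cumulative and affine mechanisms, with $\sum_{k\in J_a}v_kb_k\in\R a$ for every slope $a$ & $\dot y_v=b_v(w)$\\
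$V_a$, for each slope $a$ that occurs & $\R^{J_a}+\{v\in V_0:b_v\in\R a\}$ & $\dot y_v=b_v(w)+a(w)y_v$\\
One cone for each Riccati triple & Rows supported on the triple, with $\sum_iv_iB_i=\sigma\Pi(\vartheta_0)$ for some $\sigma\neq0$ and $\vartheta_0$ & $y_v=\sigma(\vartheta-\vartheta_0)$, where $\vartheta$ solves Eq.~\eqref{eq:angle} from $\vartheta_0$\\
\bottomrule
\end{tabularx}}
\end{table}

As in \cite{source}, let $\mathcal T_L$ be the set of invertible $K\times K$ matrices with $Te_k=\alpha_ke_k$ and $\alpha_k>0$ for all $k\in L$.

\paragraph{Theorem 3 (exact ambiguity set).}
Assume H0, H1 and H2, with $K$ scalar reference mechanisms. Up to an increasing analytic change of each scale, the severities of the equivalent explanations with at most $K$ scalar mechanisms are exactly the lists $(y_{\mathrm{row}_1(T)},\ldots,y_{\mathrm{row}_K(T)})$ with $T$ in
\begin{equation}
R_L=\{T\in\mathcal T_L:\mathrm{row}_i(T)\in\Sigma^+,\ i=1,\ldots,K\}.
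\label{eq:ambiguity}
\end{equation}

\paragraph{Proof.}
First, the covectors and modules of the three finite types are computed. The annihilator in $\Lie$ of the subspace $M_k$ is the largest ideal in $\h_k$, which is $\ker\rho_k$ by Lemma A.2(e). So $M_k$ is finite-dimensional exactly when the mechanism has finite type, and then $M_k=(\Lie/\ker\rho_k)^*$.

For $a\neq0$, let $\theta^{a,b}$ be the rate covector of $\dot y=b+ay$. It is determined by its values $b(w)$ on the generators and by
\begin{equation}
\theta^{a,b}([X,Y])=\theta^{a,b}(X)a(Y)-\theta^{a,b}(Y)a(X),
\label{eq:cocycle}
\end{equation}
where $a$ is read as a character. Hence it is linear in $b$. It is a character exactly when $b\in\R a$, and then it equals $b$. Equation~\eqref{eq:cocycle} also gives $X\theta^{a,b}=a(X)\theta^{a,b}-\theta^{a,b}(X)a$. Thus, modulo characters, $\theta^{a,b}$ is a common eigenvector of $\Lie$ with weight $a$, or zero. The modules of cumulative and affine mechanisms have only one-dimensional composition factors.

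For a Riccati mechanism, $\rho_k(X)=\mathrm{tr}\big(Q(X)\Pi(\vartheta)\big)\partial_\vartheta$, where $Q$ is a linear map from $\Lie$ onto the symmetric $2\times2$ matrices. Its module consists of the covectors $\mathrm{tr}(Q(\cdot)B)$ with $B$ symmetric. This is the irreducible coadjoint module of $\mathfrak{sl}_2(\R)$. The two-dimensional subalgebras of $\mathfrak{sl}_2(\R)$ are the stabilizers of points of the projective line. So a nonzero covector of this module has a subalgebra as its kernel exactly when $B=\sigma\Pi(\vartheta_0)$. Consequently, Riccati mechanisms share a module exactly when they are the same as solutions of one equation \eqref{eq:angle}. The kernel of the action on the module is $\ker\rho_k$, so distinct Riccati modules are not isomorphic.

These formulas show that, in every line of Table~\ref{tab:rows}, $y_v$ has rate covector $\theta_v$. By Lemma A.2(c), any scalar mechanism with that covector is an increasing change of scale of $y_v$.

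Second, take an equivalent explanation with at most $K$ scalar mechanisms. By Eq.~\eqref{eq:sums} it has exactly $K$, and $\theta'_i=\sum_kT_{ik}\theta_k$ for an invertible $T$. Let $v$ be a row of $T$ that is not on an axis. Then $\theta_v$ is the rate covector of a scalar mechanism, and its kernel is a subalgebra.

Suppose that $v_k\neq0$ for a mechanism $k$ of infinite type. Then $\theta_k$ is a combination of $\theta_v$ and the $\theta_j$ with $j\neq k$, none of which is proportional to $\theta_k$. This contradicts Lemma 2(b). So $v$ is supported on mechanisms of finite type. The module $\langle\theta_v\rangle$ is then finite-dimensional, and Lie's classification bounds its dimension by three.

Let $M_\circ$ be the sum of the modules of the cumulative and affine reference mechanisms. The sum of $M_\circ$ and the distinct Riccati modules is direct, since they have no composition factor in common. Suppose that $\theta_v$ has a nonzero component in a Riccati module. Then $\langle\theta_v\rangle$ maps onto that module, is isomorphic to it by dimension, and maps to zero in all other summands. So $v$ is supported on the mechanisms sharing that module. There are at most three, because the $\theta_k$ are independent. A combination of two independent symmetric matrices of rank one, with both coefficients nonzero, has rank two. Hence the support of $v$ is a whole Riccati triple, and $v$ lies on its cone.

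Otherwise $\theta_v\in M_\circ$, and the mechanism with covector $\theta_v$ is cumulative or affine. Modulo characters, $\theta_v$ is the sum over the slopes $a$ of the vectors $\sum_{k\in J_a}v_k\theta_k$ of weight $a$. Nonzero vectors of distinct weights are independent. If $\theta_v$ is a character, all these vectors are characters, so $v\in V_0$. If $\theta_v=\theta^{a,b_v}$ is affine, the slope $a$ occurs in the reference, and the vectors of all other weights are characters. Write $v=v'+v''$, where $v'$ is the part on $J_a$. Then $v''\in V_0$, and the character $\theta_{v''}$ equals $\theta^{a,b_v}-\theta^{a,b_{v'}}=\theta^{a,b_{v''}}$. Hence $b_{v''}\in\R a$ and $v\in V_a$.

Thus every row of $T$ lies in $\Sigma$, and $z'_i$ is an increasing change of scale of $y_{\mathrm{row}_i(T)}$. By H2(a), the rows lie in $\Sigma^+$.

Third, an explanation with $K$ scalar mechanisms that reproduces the passive run reproduces the seeded runs exactly when $T\in\mathcal T_L$. To see this, note that $z'=\phi(z)$ initially, by Eq.~\eqref{eq:sums} and Lemma A.2(a). The identity principle gives $D\phi(z)\,r(z,w)=r'(\phi(z),w)$ and $F(z,w)=F'(\phi(z),w)$ near $z=0$. Hence $D\phi(0)=T$, and $O=O'\circ\phi$ for corresponding response functions.

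If the seeded runs for $k\in L$ are reproduced, Lemma A.1 gives $O(h_k(l)e_k)=O'(h'_k(l)e_k)$. By H1, some $K$ response functions are local coordinates. So $\phi(h_k(l)e_k)=h'_k(l)e_k$ for small $l$. Letting $l\to0$ and using invertibility gives $Te_k=\alpha_ke_k$ with $\alpha_k>0$. Conversely, suppose that this relation holds. For $i\neq k$, the covector $\theta'_i$ is a combination of the $\theta_j$ with $j\neq k$. These mechanisms therefore determine $z'_i$, and the identity principle shows that $\phi_i$ does not depend on $z_k$. So $\phi$ maps the $k$th axis increasingly into itself near $0$. The choice $h'_k(l)=\phi_k(h_k(l)e_k)$ reproduces the seeded runs.

Fourth, let $T\in R_L$ and put $z'_i=y_{\mathrm{row}_i(T)}$. These severities exist throughout the run and are nondecreasing. They are in fact strictly increasing. A severity that stayed constant on a time interval would have zero rate there for an interval of loads, hence for all loads. By uniqueness of solutions it would be identically zero, and its covector would vanish. The covectors of $z'$ span $E_x$, so $z'$ determines $z$. Lemma A.2(b) gives $z=\Psi(z')$ throughout the run. The sensor map $F'(z',w)=F(\Psi(z'),w)$ reproduces the passive run, and by the third step it reproduces the seeded runs. \done

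\medskip
Call a set of reference mechanisms \emph{confounded} if it is one of the following:
\begin{itemize}
\item[(C1)] two cumulative mechanisms;
\item[(C2)] two affine mechanisms with the same slope;
\item[(C3)] a cumulative mechanism $j$ and an affine mechanism $k$ with $b_j\in\R a_k$;
\item[(C4)] a Riccati triple.
\end{itemize}

\paragraph{Corollary 2 (exact label requirement).}
Under the assumptions of Theorem 3, suppose that all reference rates are positive throughout the run. Then every equivalent explanation with at most $K$ scalar mechanisms consists of the reference mechanisms, up to order and increasing changes of scale, if and only if every confounded set contains at least two labelled mechanisms.

\paragraph{Corollary 3 (cumulative damage).}
Under the assumptions of Theorem 3, suppose that all reference mechanisms are cumulative. Let $S$ be the set of recorded rate vectors $(b_1(w(t)),\ldots,b_K(w(t)))^\top$. Then, for any sensor map satisfying H1,
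\[
R_L=\{T\in\mathcal T_L:Ts\geq0\ \text{for all }s\in S\}.
\]
This is the set $R_L^S$ of \cite{source}, with rate vectors in place of intensity vectors.

\medskip
Both corollaries are proved in Appendix A.

\section{Examples with one sensor}

\paragraph{Example 1 (load-dependent exponents).}
A scalar mechanism has infinite type whenever the functions $r_k(\cdot,w)$, $w\in W$, span at least four dimensions. This holds for a power law $\dot z=C(w)(1+z)^{m(w)}$ with $C>0$ and nonconstant exponent. With a constant exponent, the same law is cumulative. Consider
\[
\dot z_k=(1+z_k)^{kw},\quad k=1,\ldots,K,\qquad x=z_1+\cdots+z_K+\varepsilon,
\]
on a run that satisfies H0 and is short enough for the solutions to exist. Here $\theta_k(X_w)=1$ and $\theta_k([X_w,X_{w'}])=k(w'-w)$, so no two mechanisms are the same. By Corollary 1, every analytic explanation of this one signal by scalar mechanisms contains all $K$ of them. The sum may be replaced by any analytic sensor for which each mechanism is visible.

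\paragraph{Example 2 (cooler fouling and filter clogging).}
The two-mechanism example of \cite{source} has two sensors. Keep only the first. Let fouling follow a deposition and removal law of Kern--Seaton form, and let clogging accumulate with throughput:
\[
\dot z_1=1-\lambda(w)z_1,\qquad\dot z_2=w,\qquad x=8z_1+z_2+\varepsilon.
\]
Take $W=(1,2)$, $t_*\leq1/8$ and a load satisfying H0. Let $\lambda(w)$ be $w^2$ or $w$. Both rates are positive. The healthy rate vectors $(1,w)$ span the plane, and so do the gradients $(8,1)$ and $(-8\lambda(w),0)$ of $F$ and $\rho(X_w)F$. Hence H1 holds. Fouling is affine with slope $-\lambda$, and clogging is cumulative.

If $\lambda(w)=w^2$, the pair is not confounded. By Corollary 2, both mechanisms are recoverable among explanations with two scalar mechanisms, without any label. If $\lambda(w)=w$, the pair is of kind (C3). For every $s\geq0$, the severity
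\[
z'_1=z_1+s\,(1-e^{-z_2})\qquad\text{satisfies}\qquad\dot z'_1=1+sw-wz'_1.
\]
Together with $z_2$, it explains the same record even when fouling is labelled. In this case both labels are needed.

\section{Implications for diagnosis and test planning}

For a recoverable scalar mechanism, Lemma A.2(c) gives one change of scale that is valid under every load history for which the two solutions exist. The explanations of Theorem 3 then agree on which of two operating plans does more damage through that mechanism. They also agree on when a plan first exceeds a threshold, provided that the threshold is defined as the severity reached at a given instant of a given history. For such rules the record is decision sufficient in the sense of \cite{source}. Attaching a physical name or unit to the mechanism still requires outside information.

Under its assumptions, Corollary 2 settles the choice of seeded fault tests. A smallest sufficient label set consists of all members of confounded pairs and any two members of each Riccati triple. No other mechanism needs a test in order to be separated.

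The results also identify the source of the linear ambiguity. A scalar mechanism is cumulative exactly when its fields for different loads commute, so that the order of load blocks has no effect. Any positive combination of two clocks is again a clock, and no unknown sensor map can distinguish it from a physical one. Load-sequence effects prevent such combinations, apart from the affine and Riccati coincidences (C2)--(C4).

\section{Limitations and conclusions}

The theorems concern identifiability from an exactly known signal. They give no error bound for finitely many noisy readings, and recovery of many mechanisms from one sensor may be badly conditioned. Analyticity is essential to the proofs, since it carries information from the recorded trajectory to other load histories. Random degradation, unmeasured loads and errors in the load measurement are not covered. Mechanisms that act on each other must be treated as one mechanism with several variables. For such mechanisms the exact ambiguity set is not determined when factors of finite type are present.

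The record also differs from that of \cite{source}. It is ordered in time, and a label is supplied at all small levels, whereas one level suffices in the linear theory. The linear theorem remains the relevant one when no rate law can be assumed.

Within these limits, the need for seeded fault tests is decided by the kinetics. A visible, unduplicated scalar mechanism of infinite type appears in every explanation of a single run by scalar mechanisms. For $K$ scalar severities with positive rates and the rank condition, the sets (C1)--(C4) account for all ambiguity among explanations of the same size.

\section*{Appendix A. One-run identification and proofs of the consequences}

The following classical result is used \cite{nagano,sussmann73}. A Lie algebra of analytic vector fields partitions its domain into connected immersed analytic submanifolds, called leaves. The tangent space of a leaf at each point is the set of values of the fields there, and any two points of a leaf are joined by a finite composition of their flows. A trajectory under a continuous load stays in one leaf and is continuous as a map into it. This follows by solving the equation locally on the leaf and using uniqueness of solutions.

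\paragraph{Lemma A.1 (one run suffices).}
Let $w$ be continuous and analytic on no subinterval. Let $z(t)$ solve $\dot z=r(z,w(t))$ from any initial state, with $r$ and $G$ analytic on $\Omega\times W$. If $G(z(t),w(t))=0$ throughout the run, then
\[
\rho(X_{w_1})\cdots\rho(X_{w_m})G(\cdot,w_0)
\]
vanishes on the trajectory for all $m\geq0$ and $w_0,\ldots,w_m\in W$.

\paragraph{Proof.}
Let $\mathcal I$ be the set of analytic functions on $\Omega\times W$ that vanish at every $(z(t),w(t))$, and let $G\in\mathcal I$. Suppose that $\partial_wG\neq0$ at an interior time. The implicit function theorem gives $w(t)=\omega(z(t))$ nearby, with $\omega$ analytic. Then $z$ solves the autonomous analytic equation $\dot z=r(z,\omega(z))$. So $z$ and $w$ are analytic near that time, which is excluded. Hence $\partial_wG\in\mathcal I$. By iteration and analyticity in $w$, $G(z(t),w_0)=0$ for every $t$ and every fixed $w_0$. Differentiating in $t$ shows that $(z,w)\mapsto\big(\rho(X_w)G(\cdot,w_0)\big)(z)$ belongs to $\mathcal I$. Induction on $m$ completes the proof. \done

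\paragraph{Lemma A.2 (mechanisms and subalgebras).}
Assume H0. Let $z$ and $z'$ be mechanisms or finite groups of mechanisms, with isotropy algebras $\h$ and $\h'$.
\begin{itemize}
\item[(a)] $z'$ determines $z$ if and only if $\h'\subseteq\h$. One map $\Psi$ then serves for the initial part of every continuous load history.
\item[(b)] Suppose also that both solutions exist throughout the run and that $t\mapsto z'(t)$ is injective. Then $\Psi$ can be chosen analytic near this trajectory, with $z=\Psi(z')$ throughout the run.
\item[(c)] If $z$ and $z'$ are scalar and $\h=\h'$, there is an analytic function $\psi$ on an interval, with nowhere vanishing derivative, such that $z=\psi(z')$ under every continuous load history while both solutions exist. The covectors satisfy $\theta=\psi'(0)\theta'$.
\item[(d)] Every proper subalgebra $\mathfrak p\supseteq\h_k$ is the isotropy algebra of a factor of mechanism $k$.
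\item[(e)] The largest ideal of $\Lie$ contained in $\h_k$ is $\ker\rho_k$.
\end{itemize}

\paragraph{Proof.}
If $z=\Psi(z')$ initially, Lemma A.1 applied to $z-\Psi(z')$ gives $\rho(X)(0)=D\Psi(0)\rho'(X)(0)$ for all $X$. Hence $\h'\subseteq\h$. Conversely, let $\mathcal N$ be the leaf of the joint system $(z,z')$ through the origin. The inclusion $\h'\subseteq\h$ says that the projection of $\mathcal N$ to the $z'$ coordinates has injective differential at the origin. The projection intertwines the flows, so its rank is constant on $\mathcal N$ and it is an immersion.

An immersion that is injective on a compact set is an embedding on a neighbourhood of that set. Apply this to the origin for (a), and to the joint trajectory for (b). On the image, $z$ is an analytic function of $z'$. Composing with the normal projection onto the image extends this function to an open neighbourhood. For (c), $\mathcal N$ is a connected curve and both projections are local diffeomorphisms into $\R$. Both are therefore injective, and $\mathcal N$ is the graph of the required $\psi$.

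For (d), let $\mathcal N_{\mathfrak p}$ be a small piece of the leaf of $\rho_k(\mathfrak p)$ through $0$. Let $Y_1,\ldots,Y_m$ be the images under $\rho_k$ of a basis of a complement of $\mathfrak p$, and put $\Phi_s=\exp(s_1Y_1)\circ\cdots\circ\exp(s_mY_m)$. The map $(s,y)\mapsto\Phi_s(y)$, $y\in\mathcal N_{\mathfrak p}$, is an analytic chart at $0$. Consider the fields
\[
D\Phi_s(y)^{-1}\rho_k(X)(\Phi_s(y))\qquad\text{and}\qquad D\Phi_s(y)^{-1}\partial_{s_j}\Phi_s(y).
\]
Their Taylor coefficients in $s$ are iterated brackets and lie in $\rho_k(\Lie)$. Along $\mathcal N_{\mathfrak p}$, each element of $\rho_k(\Lie)$ is a tangent field plus a combination of the $Y_i$ with constant coefficients. Modulo tangent fields, the displayed fields therefore equal $\sum_i\gamma_i(s)Y_i$ and $\sum_iC_{ij}(s)Y_i$, with coefficients independent of $y$ and $C(0)=I$. So the $s$-component of $\rho_k(X)$ in the chart is $C(s)^{-1}\gamma(s)$, which depends on $s$ alone. Thus $s$ obeys an analytic rate law of its own. Its isotropy algebra is $\mathfrak p+\h_k=\mathfrak p$.

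For (e), $\ker\rho_k$ is an ideal contained in $\h_k$. Suppose that some ideal contained in $\h_k$ has nonzero image. Take a nonzero field in this image with the least order of vanishing at $0$. The order is finite by analyticity and is at least one. Since $\rho_k(\Lie)$ spans $\R^{n_k}$ at $0$, a suitable bracket lowers the order by one, a contradiction. \done

\paragraph{Corollary 2.}
The support of any row $v\in\Sigma$ off the axes contains a confounded set. On a Riccati cone it is the whole triple, as shown in the proof of Theorem 3. For the other rows, suppose that the support contains no pair of kind (C1) or (C2). A row of $V_0$ with this property has no affine entry, because $b_k\notin\R a_k$. It is therefore a multiple of a single cumulative axis. So $v$ lies in some $V_a$. Write $v=v'+v''$, where $v'$ is the part on $J_a$. Then $v''\in V_0$ and $b_{v''}\in\R a$. Each of $v'$ and $v''$ has exactly one nonzero entry, and these two mechanisms form a pair of kind (C3).

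A row of a matrix in $\mathcal T_L$ has at most one nonzero labelled entry. If every confounded set contains two labels, all rows of every $T\in R_L$ are therefore on the axes. This proves sufficiency.

Conversely, let a confounded set contain at most one label. Let $k$ be its labelled member, or any member if it has none. For a pair $\{j,k\}$, the rows $e_k^\top+\epsilon e_j^\top$ lie in $V_0$ or in one $V_a$. For a triple, move $\vartheta_0$ slightly away from $\vartheta_k(0)$, with $\sigma=\psi_k'(\vartheta_k(0))$. In each case this gives rows $v\in\Sigma$, off the axes and supported on the set, that tend to $e_k^\top$. By continuous dependence, the rate of $y_v$ converges uniformly on the run. The limit is positive by Lemma A.2(c), so $v\in\Sigma^+$ when it is close to $e_k^\top$. Replacing row $k$ of the identity by $v$ gives a member of $R_L$. Its $k$th mechanism is not the same as any reference mechanism. \done

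\paragraph{Corollary 3.}
All rows lie in $V_0=\R^K$, and $\dot y_v=b_v(w(t))$. Hence a nonzero row lies in $\Sigma^+$ exactly when $vs\geq0$ for every $s\in S$. Substitution in Eq.~\eqref{eq:ambiguity} gives the statement. \done

\end{document}
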